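# What It Costs Not To Know Your Learner: Black-Box Teaching with Layered Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine teaching looks for a small set of examples that leads a learner to a target concept. A black-box teacher must do this without knowing the learner's hypothesis class. Suppose the domain has $m$ points, the class has $n$ hypotheses and VC dimension $d$, and an informed teacher needs $t$ examples. The standard black-box teacher uses $O(t\log m\log n)$ examples, which is $O(td\log^2m)$. We determine how far these bounds can be improved. We give a teacher, LaReT, that knows none of $t,d,n$ and uses $O(td\log m\log^2(2t))$ examples in expectation against every consistent learner, including adaptive ones. We prove that every teacher needs $\Omega(td\log m)$ examples when $m\ge(2td)^2$, and that a further factor of nearly $\log t$ can be necessary. In terms of class size, we prove an unconditional $\Omega(t\log m\log n)$ lower bound, which holds already for $t=1$.

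## 1 Introduction

Machine teaching (Shinohara and Miyano, 1991; Goldman and Kearns, 1995) studies how a teacher who knows the target concept can convey it with few labeled examples. Its central quantity is the size $t$ of the smallest set of examples that rules out every wrong hypothesis. Finding such a set requires the learner's hypothesis class, which a teacher rarely has.

To remove this requirement, Dasgupta et al. (2019) introduced *black-box teaching*. The teacher sends examples, observes the learner's predictions, and repeats. Their teacher uses $O(t\log m\log n)$ examples for a domain of size $m$ and a class of size $n$. For VC dimension $d$ this gives $O(td\log^2m)$. Classical hitting-set algorithms (Clarkson, 1995; Brönnimann and Goodrich, 1995) can also be run as teachers. They pay only one factor $\log m$, but their cost is quadratic in $t$.

These results leave the price of not knowing the learner undetermined. Can a teacher be nearly linear in $t$, $d$ and $\log m$ at once? Is the product $\log m\log n$ necessary for a randomized teacher with unlimited computation? The obstacle to the first question is adaptivity. The teacher's sampling weights depend on the learner's hypotheses, and these depend on the earlier samples, so the usual VC bounds do not apply.

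We answer both questions affirmatively. Our method, the **La**yered **Re**sampling **T**eacher (LaReT), raises the weights of the points on which the learner errs. When the growth of a weight crosses a threshold, the point is moved to a freshly sampled group. Groups are merged on a binary schedule, so only $O(\log(2t))$ of them exist at any time. Table 1 lists the guarantees. The minimax cost is determined up to a constant factor in terms of $n$, and up to a factor $O(\log^2(2t))$ in terms of $d$.

| Teacher | Number of examples |
|---|---|
| Dasgupta et al. (2019) | $O(t\log m\log n)$, hence $O(td\log^2m)$ |
| Reweighting with fresh nets (Appendix B) | $O(t^2d\log m\log(2t))$ |
| LaReT (Theorem 5.1) | $O(td\log m\log^2(2t))$ |
| Any teacher (Theorem 5.2) | $\Omega(td\log m)$ |
| Any teacher, constant $d$ (Theorem 5.4) | $\Omega(t\log m\log t/(\log\log t)^2)$ |
| Any teacher (Theorem 5.5) | $\Omega(t\log m\log n)$ |

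*Table 1: Guarantees for black-box teaching. The theorems state the parameter ranges.*

## 2 Related Work

**Machine Teaching.** The classical model, and refinements such as preference-based teaching (Gao et al., 2017), assume that the teacher knows the learner. Dasgupta et al. (2019) show that a black-box teacher needs interaction, and they give the teacher closest to ours. Cicalese et al. (2020) refine that guarantee and study non-realizable targets and more benign learners. We consider the original worst-case learner.

**Online Covering.** Black-box teaching is related to online set cover. For that problem, Alon et al. (2009) give an $O(\log m\log n)$-competitive algorithm and a nearly matching deterministic lower bound. Korman (2004) gives a matching bound for polynomial-time randomized algorithms, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Better ratios are known for structured set systems (Even and Smorodinsky, 2014; Bhore et al., 2026) and random arrivals (Gupta et al., 2021). These improvements use a known set system or an input that does not react to the algorithm. A black-box teacher has neither.

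**Adaptive Sampling.** Sampling against an adaptive adversary is governed in general by the Littlestone dimension (Alon et al., 2021), which can be of order $d\log m$. The VC dimension suffices when the adversary's distributions have bounded density with respect to a fixed measure (Haghtalab et al., 2021). Our Lemma 4.1 combines their coupling idea with the double-sampling proof of the $\varepsilon$-net theorem (Haussler and Welzl, 1987). Our merging schedule is the logarithmic method of Bentley and Saxe (1980). The new ingredient is a reset rule that enforces bounded density while retaining a constant fraction of the teacher's progress.

## 3 Background

Let $X$ be a domain of size $m\ge2$. The teacher knows $X$ and a target function $h^*$ on $X$. The learner has a class $\mathcal H\ni h^*$, fixed in advance and unknown to the teacher. Its family of *error sets* is
$$\mathcal F=\big\{\{x:h(x)\ne h^*(x)\}:h\in\mathcal H\big\}.$$
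A *teaching set* is a subset of $X$ that meets every nonempty member of $\mathcal F$. In a *$(t,d)$-instance*, with $t,d\ge1$, there is a teaching set of size at most $t$, and $\mathcal F$ has VC dimension at most $d$. For binary labels, $\mathcal F$ and $\mathcal H$ have the same VC dimension, and every family containing $\emptyset$ arises from some class.

The taught set $S$ starts empty. In each round:

1. The teacher adds a batch of points, labeled by $h^*$, to $S$. The batch may be empty.
2. The learner displays any $h\in\mathcal H$ consistent with $S$. The teacher thus sees an error set $A\in\mathcal F$ with $A\cap S=\emptyset$.

The interaction stops when $A=\emptyset$. The learner may use the whole history, but not the teacher's future coins. We write $N$ for the final size of $S$ and $R$ for the number of rounds. Both are infinite if the interaction never stops.

For $\mu:X\to[0,\infty)$, let $\mu(A)=\sum_{x\in A}\mu(x)$. The random set $\mathrm{Sample}(\mu)$ contains each $x$ independently with probability $1-e^{-\mu(x)}$. Its expected size is at most $\mu(X)$. Every call uses fresh coins, and $\log$ has base 2.

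## 4 Teaching with Layered Resampling

Suppose the teacher keeps weights $w$, multiplies them by $\rho\ge2$ on each displayed error set, and teaches a sample of the added weight. Every error set contains a point of the optimal teaching set. So after about $t\log_\rho m$ updates, those points are heavy enough to be taught. An update on $A$ costs about $\rho\,w(A)$ examples. The task is therefore to ensure that every error set avoiding $S$ has small weight.

This holds, even under adaptivity, while the weights stay below a cap fixed beforehand.

**Lemma 4.1 (Capped adaptive sampling).** *Let $\mathcal F\ni\emptyset$ have VC dimension at most $d$. Fix $u:X\to[0,\infty)$ and an integer $k$. Let $0=v_0\le v_1\le\dots\le v_k\le u$ and $P_i=\mathrm{Sample}(v_i-v_{i-1})$, where $v_i$ is a function of $P_1,\dots,P_{i-1}$ and an independent random seed. Then for every $\kappa\ge1$,*
$$\mathbb E\max\Big\{v_k(A):A\in\mathcal F,\ A\cap\bigcup_iP_i=\emptyset\Big\}\le2d\ln(e\kappa)+\frac{3u(X)}{\kappa}.$$

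One cap for the whole interaction would have mass of order $m$, which brings back the second factor $\log m$. We instead renew the caps as the weights grow.

LaReT runs in phases $K=2,3,\dots$. Each point has a weight $w(x)$, an *anchor* $\beta(x)$ and a *layer* $\ell(x)\in\{0,\dots,K\}$. A phase begins by setting $w=\beta=1/m$ and $\ell=K$ everywhere and teaching $\mathrm{Sample}(w)$. Let $j(r)$ be the largest $j\le K$ such that $2^j$ divides $r$. In step $r=1,\dots,R_K$, where $R_K=\lceil2^{K+1}\log_\rho m\rceil$, the teacher observes the error set $A_r$. It stops if $A_r=\emptyset$, and otherwise performs two operations.

- **Boost.** Teach $\mathrm{Sample}((\rho-1)w\mathbf 1_{A_r})$. Multiply $w$ by $\rho$ on $A_r$. Teach every $x\in A_r$ that now has $w(x)\ge1$.
- **Reset.** Let
$$Y_r=\{x:\ell(x)\le j(r)\ \text{ or }\ w(x)\ge4^K\beta(x)\}.\tag{1}$$
For $x\in Y_r$, halve $w(x)$, then set $\beta(x)=w(x)$ and $\ell(x)=j(r)$. Teach $\mathrm{Sample}(w\mathbf 1_{Y_r})$.

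Points that were reset together share a fixed cap, so Lemma 4.1 applies to them. The halving pays for the resampling, because the weight resampled equals the weight discarded. The threshold $4^K$ is large enough that the growth needed to cross it outweighs the halvings that follow.

## 5 Analysis

We first bound the cost of LaReT and then give lower bounds for all teachers. The proofs are in Appendix A.

**Theorem 5.1.** *Let $2\le\rho\le m$. On every $(t,d)$-instance and against every consistent learner, LaReT always stops within $33t\log_\rho m$ rounds, and*
$$\mathbb E N=O\big(\rho\,td\,\log_\rho m\cdot\log(2t)\log(\rho t)\big).$$
*In particular, $\rho=2$ gives $\mathbb EN=O(td\log m\log^2(2t))$.*

**Remark 1.** Compared with $O(td\log^2m)$, one factor $\log m$ is replaced by $\log^2(2t)$. This is an improvement whenever $\log^2(2t)=o(\log m)$, that is, when a small teaching set is hidden in a large domain.

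**Remark 2.** The theorem applies to any fixed subclass that contains $h^*$ and everything the learner might display. If the learner has a fixed preference order, $t$ only has to account for the hypotheses preferred to $h^*$.

The lower bounds use binary labels. They hold for randomized teachers that know all the parameters and have unlimited computation.

**Theorem 5.2.** *Let $m\ge td$. For every teacher there are a $(t,d)$-instance and a consistent learner with*
$$\mathbb EN\ge\frac{td}{2}\ln\frac{\lfloor m/t\rfloor}{d}.$$

**Corollary 5.3.** *For $m\ge(2td)^2$, the minimax expected number of examples over $(t,d)$-instances lies between $\frac14td\ln m$ and $O(td\log m\log^2(2t))$.*

The next theorem shows that the dependence on $\log t$ cannot be removed entirely.

**Theorem 5.4.** *There are constants $c>0$ and $t_0$ such that the following holds for $t\ge t_0$ and $t^2\le m\le2^t$. For every teacher there are a $(t,50)$-instance and a learner with a fixed preference order for which*
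$$\mathbb EN\ge c\,t\log m\,\frac{\log t}{(\log\log t)^2}.$$

Finally, we measure the class by its size.

**Theorem 5.5.** *Let $m\ge\max\{256,(t\log n)^2\}$ and $n\ge(3t\log m)^2$. For every teacher there are a class of at most $n$ hypotheses with a teaching set of size $t$, and a consistent learner, for which*
$$\mathbb EN\ge\frac{t\log m\log n}{1024}.$$

**Remark 3.** In this range, the bound of Dasgupta et al. (2019) is optimal up to a constant factor. Theorem 5.5 cannot be obtained from a lower bound for online set cover on oblivious inputs. When one point lies in every set of a fixed sequence, $O(\log m)$ selections suffice in expectation: order $X$ at random, and select the first point in the intersection of the sets seen so far. The extra factor $\log n$ at $t=1$ comes from the learner's adaptivity.

## 6 Practical Implementation

### 6.1 The choice of $\rho$

Each round may require retraining the learner. For $1\le k\le\log m$, the choice $\rho=m^{1/k}$ uses at most $33kt$ rounds. It uses $O(ktd\,m^{1/k})$ examples, up to the last two logarithmic factors in Theorem 5.1. A trade-off of this form is unavoidable.

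**Theorem 6.1.** *Let $m\ge td$. If a teacher has $\mathbb ER\le\bar R$ and $\mathbb EN\le\bar N$ on every $(t,d)$-instance and against every consistent learner, then*
$$\bar N\ge\frac{d(\bar R+t)}2\left[\left(\frac{\lfloor m/t\rfloor}{d}\right)^{\frac{t}{2(\bar R+t)}}-1\right].$$

For $m\ge(2td)^2$ and $\bar R=kt$, the bracket is at least $m^{1/(4k+4)}-1$. Hence the exponent of $m$ is $\Theta(1/k)$.

### 6.2 The procedure

Algorithm 1 summarizes LaReT. It stores three numbers per point and uses $O(m)$ arithmetic and sampling operations per round. All points taught between two observations form one batch.

```
Algorithm 1: LaReT
Require: domain X of size m, target h*, multiplier ρ (default 2)
for K = 2, 3, ... do
    w ← 1/m, β ← 1/m, ℓ ← K on X;  teach Sample(w)
    for r = 1, ..., ⌈2^(K+1) log_ρ m⌉ do
        observe the error set A;  if A is empty, stop
        teach Sample((ρ−1)·w·1_A);  w ← ρw on A
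        teach every x in A with w(x) ≥ 1
        Y ← {x : ℓ(x) ≤ j(r) or w(x) ≥ 4^K β(x)}
        on Y: w ← w/2, β ← w, ℓ ← j(r)
        teach Sample(w·1_Y)
```

## 7 Conclusion

On large domains, not knowing the learner's class multiplies the cost of teaching by $d\log m$, up to a factor $O(\log^2(2t))$. In terms of class size, the multiplier is $\Theta(\log m\log n)$ throughout the range of Theorem 5.5. We have not determined the exact power of $\log t$ in the VC bound. For constant $d\ge50$, our lower and upper factors are $\log t/(\log\log t)^2$ and $\log^2t$.

## A Proofs of Sections 4, 5 and 6

### A.1 Proof of Lemma 4.1

For each $x$, draw an independent Poisson process of rate 2 on $(0,u(x)]$. Let $\Omega$ be the set of resulting pairs $(x,\theta)$. Color each pair red or blue by a fair coin. The two colors form independent processes of rate 1. We may generate the samples as
$$P_i=\{x:\text{some red }(x,\theta)\text{ has }v_{i-1}(x)<\theta\le v_i(x)\}.$$
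This has the correct conditional law, because $v_i$ depends only on the seed and the red pairs below $v_{i-1}$.

Let $A^*$ attain the maximum in the lemma, with ties broken in a fixed way. Let $Z$ count the blue pairs with $x\in A^*$ and $\theta\le v_k(x)$. The blue process is independent of $(A^*,v_k)$, so $\mathbb EZ=\mathbb E\,v_k(A^*)$.

Now condition on the seed and the uncolored set $\Omega$. For $i=1,\dots,k$, reveal in a fixed order the colors of the pairs between $v_{i-1}$ and $v_i$. The next pair is determined by the colors already revealed, so each new color is a fair coin.

Let $\Pi$ be the number of traces of $\mathcal F$ on the projection of $\Omega$ to $X$. For a fixed trace and an integer $y\ge1$, consider the event that at least $y$ pairs over this trace are revealed and the first $y$ are blue. It has probability at most $2^{-y}$. All revealed pairs over $A^*$ are blue. Hence, conditionally, $\Pr(Z\ge y)\le\Pi2^{-y}$, and
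$$\mathbb E[Z\mid\Omega,\text{seed}]\le\int_0^\infty\min\{1,\Pi2^{-y}\}\,dy=\frac{\ln\Pi+1}{\ln2}.$$
By the Sauer–Shelah lemma,
$$\Pi\le\sum_{i\le d}\binom{|\Omega|}{i}\le\kappa^d(1+1/\kappa)^{|\Omega|}.$$
Since $\mathbb E|\Omega|=2u(X)$, we obtain $\mathbb EZ\le(d\ln\kappa+1+2u(X)/\kappa)/\ln2$, which implies the claim. ∎

### A.2 Proof of Theorem 5.1

Fix a phase $K$ and condition on the history before it. Regard its initialization as a reset at time $0$, with $Y_0=X$ and $j(0)=K$. Call a reset of $x$ an *overflow* if $w(x)\ge4^K\beta(x)$ just before it.

**Lemma A.1 (Schedule).**

1. *At the start of step $r$, every point was last reset at a time in $D_r=\{2^i\lfloor(r-1)/2^i\rfloor:0\le i\le K\}$.*
2. *A point that overflows $o$ times in the first $r$ steps is halved at most $Ko+r/2^K$ times in those steps.*

*Proof.* Suppose $x$ is reset at time $s$, and let $i=j(s)$. Then $2^i$ divides $s$, and the first later time $s'$ with $j(s')\ge i$ is $s+2^i$. By (1), $x$ is reset again no later than that. If $s$ is its last reset before step $r$, then $s\le r-1<s+2^i$. This proves part 1.

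If the next reset is not an overflow, it occurs exactly at $s+2^i$. The new layer is then larger than $i$ if $i<K$, and equal to $K$ if $i=K$. So the resets into layers below $K$ split into runs. Each run begins with an overflow and has strictly increasing layers, so it has length at most $K$. Resets into layer $K$ occur only at multiples of $2^K$. ∎

**Lemma A.2 (Progress).** *If $t\le2^{K-2}$, the interaction stops during phase $K$.*

*Proof.* Suppose that $A_1,\dots,A_r$ are nonempty, and let $b(x)$ be the number of them containing $x$. An overflow requires growth by a factor $4^K$ since the previous reset. Thus $x$ overflows at most $b(x)\log\rho/(2K)$ times. By Lemma A.1, after step $r$,
$$\log(m\,w(x))\ge\tfrac12b(x)\log\rho-r/2^K.$$
A point is boosted only when it is outside $S$, and such points have weight below 1. So $w(x)<\rho\le m$, and the left side is below $2\log m$.

Sum over a teaching set $T$ with $|T|\le2^{K-2}$. Since $\sum_{x\in T}b(x)\ge r$,
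$$\tfrac12r\log\rho-\tfrac14r<2^{K-1}\log m.$$
As $\log\rho\ge1$, this gives $r<2^{K+1}\log_\rho m\le R_K$. ∎

Let $a_r=w(A_r)$, measured before the boost in step $r$. If the interaction stops, continue the phase with empty error sets, which can only increase its cost. Put
$$\kappa=18(K+1)\rho^28^K,\qquad\bar a=4(K+1)d\ln(e\kappa).$$

**Lemma A.3 (Light error sets).** *For every $r$, $\mathbb Ea_r\le\bar a$.*

*Proof.* We use induction on $r$. Let $W_s$ be the total weight after step $s$. Step $q$ adds at most $\rho a_q$, and all weights are halved at every multiple of $2^K$. For $s<r$, the induction hypothesis gives
$$\mathbb EW_s\le1+\rho\sum_{q=1}^s2^{-\lfloor(s-q)/2^K\rfloor}\,\mathbb Ea_q\le3\cdot2^K\rho\,\bar a.\tag{2}$$

Fix $s\in D_r$ and condition on the history just before the reset sample at time $s$ is drawn. Let $v_1=w\mathbf 1_{Y_s}$ be the measure about to be sampled. For each step $s+1,\dots,r-1$, form the next $v_i$ by adding that step's boost increment on those points of $Y_s$ that have not been reset again. Write $v^{(s)}$ for the last measure in this sequence.

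Each increment is sampled with fresh coins. Before every boost we have $w<4^K\beta$, so the sequence stays below the fixed cap $u=\rho4^Kv_1$. All other coins, including the learner's, can be placed in the seed of Lemma 4.1. The set $A_r$ avoids all the samples, so
$$\mathbb E\,v^{(s)}(A_r)\le2d\ln(e\kappa)+3\rho4^K\,\mathbb EW_s/\kappa.$$
If $x$ was last reset at time $s$, its current weight is $v^{(s)}(x)$. Lemma A.1 therefore gives $a_r\le\sum_{s\in D_r}v^{(s)}(A_r)$. Using $|D_r|\le K+1$ and (2),
$$\mathbb Ea_r\le(K+1)\left(2d\ln(e\kappa)+\frac{9\rho^28^K\bar a}{\kappa}\right)=\bar a.\qquad∎$$

*Proof of Theorem 5.1.* Let $\Sigma=\sum_{r\le R_K}a_r$. The examples of phase $K$ have four sources.

- The initial sample comes from a measure of mass 1.
- The boost samples come from measures of total mass at most $\rho\Sigma$.
- At most $\rho\Sigma$ points are taught because their boosted weight is at least 1.
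- The reset samples come from measures whose total mass equals the discarded weight. This is at most the weight ever created, which is at most $1+\rho\Sigma$.

By Lemma A.3, the expected cost of the phase is at most $2+3\rho R_K\bar a$, where $\bar a=O(dK(K+\log\rho))$.

By Lemma A.2, no phase after $K^*=\lceil\log t\rceil+2$ begins. Since $2^{K^*}<8t$ and $K^*-1\le t$,
$$R\le\sum_{K=2}^{K^*}R_K\le32t\log_\rho m+t\le33t\log_\rho m.$$
Summing the phase costs completes the proof. ∎

### A.3 Proofs of Theorems 5.2 and 6.1

In all lower bounds we draw the instance at random and bound the average cost. We may assume that the interaction stops almost surely.

Let $M=\lfloor m/t\rfloor\ge d$. Take disjoint parts $X_1,\dots,X_t\subseteq X$ of size $M$. Order each part uniformly at random, independently, and let $z_i$ be the first point of $X_i$. The family $\mathcal F$ consists of $\emptyset$ and, for each $i$, all sets obtained from a nonempty prefix of $X_i$ by deleting at most $d-1$ points other than $z_i$.

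The points $z_1,\dots,z_t$ form a teaching set. No member of $\mathcal F$ meets two parts. Among $d+1$ points of one part, no member contains only the last. Hence this is a $(t,d)$-instance.

Call part $i$ *finished* if $z_i\in S$. Let $U_i$ be the longest prefix of $X_i$ containing at most $d-1$ points of $S$. The learner displays $U_i\setminus S$ for the first unfinished part, and $\emptyset$ if there is none. We also reveal $i$ and $U_i$ to the teacher.

Divide the interaction into *moves*. Each batch is a move in the current part. Whenever a part finishes, the points already taught in the next part form the first move there, starting from $U=X_i$ with no points taught. There are at most $R+t$ moves. The *size* $s$ of a move is its number of new points in the current prefix. The sizes sum to at most $N$. Put
$$f(s)=\sum_{i=d}^{d+s-1}\frac1i.$$

**Lemma A.4.** $\ t\ln(M/d)\le2\,\mathbb E\sum_{\text{moves}}f(s)$.

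*Proof.* Before a move, let $U$ be the current prefix, and let $S$ refer to the points processed so far in this part. Given everything revealed, the order on $U$ is uniform subject to its first point being outside $S$. This holds initially. It is preserved because, for an unfinished part, the event that the new prefix equals $U'$ is invariant under reorderings of $U'$ that keep the first point untaught.

Give an unfinished part the potential $f(|U|-d)$, and a finished part the potential $0$. An unfinished part always has $|U|\ge d$. The total potential falls from $tf(M-d)\ge t\ln(M/d)$ to $0$. It suffices to show that a move of size $s$ lowers it by at most $2f(s)$ in conditional expectation.

Let $a=|U\setminus S|>|U|-d$. The move finishes the part with probability $s/a$. Since $f(y)/y$ is nonincreasing, this case contributes at most $(s/a)f(a)\le f(s)$.

Otherwise, condition on the first point. The remaining $|U|-1$ points are uniformly ordered, and some number $q\le d-1+s$ of them are now taught. Let $n_j$ count the taught points among the first $j$ of them. Position $j$ leaves the prefix exactly when $n_j\ge d$, so the potential drops by $\sum_j\mathbf 1\{n_j\ge d\}/j$. Given $n_j$, position $j$ is taught with probability $n_j/j$. The expected drop is therefore
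$$\mathbb E\sum_{j:\,n_j\ge d}\frac{\mathbf 1\{j\text{ is taught}\}}{n_j}=\sum_{i=d}^q\frac1i\le f(s).\qquad∎$$

*Proof of Theorem 5.2.* Apply $f(s)\le s/d$ in Lemma A.4. ∎

*Proof of Theorem 6.1.* From $1/i\le\ln\frac{2i+1}{2i-1}$ we get $f(s)\le\ln(1+2s/d)$. The function $g(u,v)=u\ln(1+2v/(du))$ is jointly concave and nondecreasing in both arguments. Applying Jensen's inequality first over the moves and then over the randomness,
$$t\ln(M/d)\le2\,\mathbb E\,g(R+t,N)\le2g(\bar R+t,\bar N).$$
Rearranging gives the claim. ∎

### A.4 Proof of Theorem 5.4

We nest sparse random set systems of the kind used by Komlós et al. (1992) for $\varepsilon$-net lower bounds. Asymptotic notation refers to $t\to\infty$ and is uniform in $m$. Set
$$a=8\ln\ln t,\quad p=\frac at,\quad Q=t\left\lfloor\frac{\ln t}{2a}\right\rfloor,\quad b=\lceil\ln^2t\rceil,\quad L=\left\lfloor\frac{\log(m/t)}{\log b}\right\rfloor\le t.$$

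Identify a subset of $X$ with $[t]\times[b]^L$. The other points lie in no error set. Draw $z_1,\dots,z_t\in[b]^L$ independently and uniformly. For $1\le j\le L+1$, let $C_j$ consist of the points $(i,y)$ such that $y$ and $z_i$ agree in their first $j-1$ coordinates.

At level $j\le L$, the *cell* of a point is $\phi_j(i,y)=(i,y_j)$. The *hidden cells* are $T_j=\{(i,z_{i,j}):i\in[t]\}$. Draw a list $G_{j,1},\dots,G_{j,t^3}$ of subsets of $[t]\times[b]$, including every cell independently with probability $p$.

The family $\mathcal F$ consists of $\emptyset$ and the sets $C_j\cap\phi_j^{-1}(G_{j,u})$ for which $G_{j,u}\cap T_j\ne\emptyset$. The $t$ points $(i,z_i)$ form a teaching set. The learner prefers these sets in lexicographic order of $(j,u)$, with $\emptyset$ last.

**Lemma A.5.** *With probability $1-o(1)$, $\mathcal F$ has VC dimension below 50.*

*Proof.* Let $\mathcal G_j$ be the list at level $j$. Let $\mathcal G_0$ consist of the sets $\{i:(i,z_{i,j})\in G_{j,u}\}$ over all $j,u$. Each of these $L+1$ families has at most $t^4$ independent members, of density $p\le t^{-1/2}$, on at most $t^2$ elements. If one shatters 18 elements, then some 9 elements lie in $2^9$ of its members. The probability of this is at most
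$$(t+1)\,t^{18}\,t^{4\cdot512}\,p^{9\cdot512}=o(1).$$
Assume that all these families have VC dimension at most 17.

Suppose $\mathcal F$ shatters 50 points. Let $j\le L$ be the largest level such that $C_j$ contains all of them. Choose one of them, $x_0$, outside $C_{j+1}$ if $j<L$, and arbitrarily otherwise. Every error set containing $x_0$ has level at most $j$.

On the 50 points, the sets of level $j$ are preimages of members of $\mathcal G_j$. The sets of lower levels are preimages of members of $\mathcal G_0$ under $(i,y)\mapsto i$. Counting the traces that contain $x_0$, the Sauer–Shelah lemma and Hoeffding's inequality give
$$2^{49}\le2\sum_{i\le17}\binom{50}i\le2^{51}e^{-2\cdot8^2/50}<2^{49},$$
a contradiction. ∎

**Lemma A.6.** *For each $j\le L$, with probability $1-o(1)$, at least $Q-t/2$ points of $C_j\setminus C_{j+1}$ are taught.*

*Proof.* Condition on the teacher's coins and on the lists and hidden cells of all lower levels. Let $P=\phi_j(S\cap C_j)$. Process the points of a batch one at a time. Follow the interaction until $|P|=Q$ or the list at level $j$ is exhausted.

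Once the lower levels are exhausted, the learner can be implemented by scanning this list. An entry meeting $P$ is skipped. Any other new entry is *tested*, and the test is positive if the entry meets $T_j$. A negative entry is skipped. A positive entry is displayed until $P$ meets it, which requires a new cell. So there are at most $Q$ positive tests.

Call a moment *safe* if $|P\cap T_j|\le t/2$, and put $q=\lfloor t/\ln t\rfloor$. We exclude three events.

*(i) More than $q$ negative tests occur at safe moments.* Given $T_j$ and the past, a test at a safe moment is negative with probability at most $(1-p)^{t/2}\le(\ln t)^{-4}$. The event requires $q+1$ such outcomes among the first $Q+q+1$ tests. By Markov's inequality, its probability is at most $(1+\ln^2t)(\ln t)^{-4}=o(1)$.

*(ii) The list is exhausted at a safe moment.* At safe moments, each new entry gives a positive test with conditional probability at least
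$$\tfrac12(1-p)^Q\ge\tfrac12e^{-2pQ}\ge\frac1{2t}.$$
Thus at most $2tQ$ entries are scanned at safe moments in expectation. The event has probability at most $2tQ/t^3=o(1)$.

*(iii) An unsafe moment occurs after at most $q$ negative tests.* Condition on the list instead of on $T_j$. The evolution of $P$ is then determined by the test outcomes. There are at most $(Q+q+1)^q\le e^{2t}$ choices for the positions of the negative tests. Running the interaction with one prescribed choice produces at most $Q$ cells, independently of $T_j$.

The number of hidden cells among them is a sum of independent indicators, one for each $i\in[t]$, with mean at most $Q/b\le t/\ln t$. By the Chernoff bound, it exceeds $t/2$ with probability at most $(2e/\ln t)^{t/2}$. A union bound gives probability at most $(2e^5/\ln t)^{t/2}=o(1)$.

Outside (i) and (iii), every moment is safe. Outside (ii) as well, $P$ reaches size $Q$ with at most $t/2$ hidden cells. Each of its other cells contains a taught point of $C_j\setminus C_{j+1}$. ∎

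*Proof of Theorem 5.4.* By Markov's inequality, with probability $1-o(1)$ the conclusion of Lemma A.6 holds for at least half of the levels. The sets $C_j\setminus C_{j+1}$ are disjoint. Together with Lemma A.5, this shows that with probability at least $1/2$ we have a $(t,50)$-instance and $N\ge L(Q-t/2)/2$. So some $(t,50)$-instance has $\mathbb EN\ge L(Q-t/2)/4$. Finally, $L=\Omega(\log m/\log\log t)$ and $Q-t/2=\Omega(t\log t/\log\log t)$. ∎

### A.5 Proof of Theorem 5.5

Let $M=\lfloor m/t\rfloor$, $k=\lfloor\frac14\log n\rfloor$ and $L=\lfloor\frac18\log m\rfloor\ge1$. Take $t$ disjoint parts of size $M$, and perform the following construction independently in each.

Choose a hidden point $z$ uniformly. Give every other point $x$ an independent *depth* $D(x)\in\{0,1,\dots\}$ with $\Pr(D(x)\ge j)=2^{-j}$. Also give it independent uniform *colors* $c_0(x),\dots,c_{L-1}(x)\in[2k]$. The error sets of the part are $\{z\}$ and
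$$A_{j,B}=\{z\}\cup\{x\ne z:D(x)\ge j,\ c_j(x)\notin B\},\qquad0\le j<L,\quad B\subseteq[2k].$$
The hidden points form a teaching set. Including $\emptyset$, the class has at most $1+t(1+L4^k)\le3t\sqrt n\log m\le n$ members.

The learner works in the first part with $z\notin S$. The *level* of that part is the least $j<L$ such that at most $k$ of its taught points have depth at least $j$. The learner displays $A_{j,B}$, where $B$ is the set of $c_j$-colors of those points. If there is no such $j$, the level is $L$ and the learner displays $\{z\}$. These answers avoid $S$, and the level never decreases.

**Lemma A.7.** *Let $Q=\lfloor(k+1)L/8\rfloor$. In each part, with probability at least $1/2$, the point $z$ is not among the first $Q$ points taught.*

*Proof.* Give the teacher all the other parts. Let it teach points of this part one at a time and see this part's answer after each. Such a teacher can simulate the original one. If $z$ is among the first $Q$ points, one of two events occurs.

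*(i) Level $L$ is reached within $Q$ points, before $z$ is taught.* Assign the credit $\max\{0,D(x)-j+1\}$ to a point $x\ne z$ taught before $z$ at level $j<L$. The history leading to this choice depends on the depths only through their truncations at $j$. Hence the conditional expected credit is at most 2.

For each $j<L$, the first $k+1$ taught points of depth at least $j$ are taught at levels at most $j$. Reaching level $L$ therefore requires total credit at least $(k+1)L$. By Markov's inequality, the probability of (i) is at most $2Q/((k+1)L)\le1/4$.

*(ii) The point $z$ is among the first $Q$ points and is taught at a level below $L$.* Consider a reference experiment in which $z$ receives an independent depth and colors and is treated like every other point. Stop this experiment if it reaches level $L$. Its transcript is independent of the identity of $z$. So $z$ is among its first $Q$ points with probability at most $Q/M$.

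Couple the two experiments by sharing $z$, the teacher's coins and the data of all other points. Fix an original run in which (ii) occurs. Let $B_j$ be the last color set used at level $j$ before $z$ is taught, or $\emptyset$ if that level is unused. It has at most $k$ elements and contains the earlier color sets of that level.

With probability at least $4^{-L}$, the new data of $z$ satisfy $D(z)\ge L$ and $c_j(z)\notin B_j$ for all $j$. In that case the two runs coincide until $z$ is taught. Consequently,
$$\Pr(\text{ii})\le\frac{4^LQ}{M}\le m^{1/4}\cdot\frac{\log n\log m}{64}\cdot\frac{2t}{m}\le\frac{\log m}{32\,m^{1/4}}\le\frac14.\qquad∎$$

*Proof of Theorem 5.5.* The interaction stops only when every hidden point has been taught. By Lemma A.7,
$$\mathbb EN\ge\frac{t(Q+1)}2\ge\frac{t(k+1)L}{16}.$$
Now use $k+1\ge\frac14\log n$ and $L\ge\frac1{16}\log m$. ∎

## B Review of Previous Teaching Methods

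**Online covering.** The teacher of Dasgupta et al. (2019) draws an exponential threshold for each point, with rate of order $\log n$. It doubles the weights on displayed error sets and teaches a point when its weight passes its threshold. The total weight stays $O(t\log m)$, and a union bound over the class handles adaptivity. The cost is $O(t\log m\log n)$. The Sauer–Shelah bound $n\le(m+1)^d$ turns this into $O(td\log^2m)$.

**Reweighting with fresh nets.** The algorithm of Brönnimann and Goodrich (1995), following Clarkson (1995), repeatedly draws a $1/(2t)$-net for the current weights and doubles the weight of a set that the net misses. It takes $O(t\log m)$ iterations, and each net has $O(td\log(2t))$ points. A teacher cannot withdraw examples, so all the nets count toward its cost. This gives $O(t^2d\log m\log(2t))$.
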